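# Secret Message Capacity of Two Unicast Sessions from One Source over Any Acyclic Network of Identical Erasure Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the secret message capacity region of two unicast sessions with a common source, over an arbitrary acyclic network of identical erasure links with public state feedback. Only the source can generate randomness, and an eavesdropper listens to one unknown link. The region is given by a linear program of polynomial size, for all erasure probabilities in $(0,1)$, every packet size and every positive rate of source randomness. The optimal scheme codes across the sessions, so that transmissions spent on the key of one session also carry data. For a single session, the capacity is also found for a class of networks with unequal links. It is given in closed form when the links are identical and the source randomness is unlimited.

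## I. Introduction

Erasures and public acknowledgments allow secret communication even over a link that is always overheard. Agarwal, Cardone and Fragouli [1] found the secret message capacity of three small networks of this kind, each carrying two unicast sessions. They presented their results as a step toward general networks. We ask what the capacity is when the topology is arbitrary, and which coding operations attain it.

We take the traffic pattern and the assumptions of the Reverse Y network of [1]. One source, with a possibly limited supply of randomness, has an independent message for each of two destinations. The other nodes have no randomness, and the eavesdropper taps one link. We allow any directed acyclic graph, and we let all links share the same pair of erasure probabilities, as in [6].

In this setting we characterize the capacity region by a Linear Program (LP) of polynomial size. The converse covers all codes, linear or not. For one session we obtain two further results. The first allows unequal links, provided that the rate at which a fully loaded link leaks to the eavesdropper does not decrease along paths. The second is a formula for identical links and unlimited source randomness. It shows that secure network coding over links that repeat each packet until it is received (ARQ) is optimal exactly when the minimum cut is not unique.

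The proof has two main ideas. First, an uncrossing argument shows that ARQ suffices on all links outside at most two minimum cuts. Second, a new operation handles the case where these two cuts are nested. Packets sent across the inner cut are drawn from a subspace that the two destinations know jointly. They give the destinations additive shares of a vector chosen by the source. One common packet then delivers a different message packet to each destination.

**Related Work.** Cai and Yeung [2] solved secure multicast over noiseless links of equal capacity. For such links, [8] gives the region of two sessions with a common source on any topology. With erasures and feedback, the capacity is known for a single link [3], for the parallel, V and triangle networks [4], for lines [5], and for the networks of [1]. For general topologies, [6] gives schemes and outer bounds for identical links, which meet in special cases. The schemes of [7] allow unequal links but are not optimal in general. To our knowledge, no published result gives the exact secret message capacity for all topologies in this model, even for one session.

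Two of our restrictions reflect known obstacles. If relays can generate randomness, one secure session over noiseless links with one tapped link is already as hard as general multiple-unicast network coding [9]. The same holds for two sessions with distinct sources and destinations, even without secrecy [10].

Several tools come from earlier work. The two transmission modes, and the entropy comparisons behind Lemma 7, originate in [3]–[5]. Flows that serve the destination and the eavesdropper together appear in [11]. Using the key of one block to encrypt the next is as in [12]. Lemma 5 is a standard random coding argument [13], [14].

**Paper Organization.** Section II gives the model and the theorems. Section III contains the schemes, the converse and numerical examples. Section IV concludes. The lemmas and the closed formula are proved in the appendices.

## II. System Model and Main Results

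**Notation.** We write $[1:m]=\{1,\dots,m\}$, $x^+=\max(x,0)$ and $Y^i=(Y_1,\dots,Y_i)$. For a set $B$ of nodes, $\partial B$ is the set of links entering $B$. For a vector $a$ and an index set $A$, we write $a(A)=\sum_{e\in A}a_e$.

The network is a finite directed acyclic graph, and parallel links are allowed. Every node is reachable from the source $\mathsf S$. The source has independent uniform messages $W=(W_1,\dots,W_m)$ for destinations $\mathsf D_1,\dots,\mathsf D_m\ne\mathsf S$. Destinations may also relay. The sets $B$ considered below never contain $\mathsf S$.

A packet is an element of a fixed finite field $\mathbb F$, and entropies are measured in packets. At time $i$ the tail of link $e$ sends $X_{ei}$. The head observes $Y_{ei}$, which is an erasure with probability $\delta_e$ and equals $X_{ei}$ otherwise. An eavesdropper on $e$ observes $Z_{ei}$ in the same way, with erasure probability $\delta_{e\mathrm E}$. All erasures are independent, and $0<\delta_e,\delta_{e\mathrm E}<1$. The vector $F_i$ of legitimate erasure indicators becomes public after time $i$.

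The source has private uniform randomness $\Theta$ with $H(\Theta)\le nD_0$, where $n$ is the block length and $0<D_0\le\infty$.

**Definition 1.** In a code of length $n$, the packet $X_{ei}$ is a function of $(W,\Theta,F^{i-1})$ if $e$ leaves $\mathsf S$. Otherwise it is a function of $F^{i-1}$ and the earlier receptions of the tail of $e$. Destination $\mathsf D_j$ estimates $W_j$ from its receptions and $F^n$. Rates $R_1,\dots,R_m\ge0$ are securely achievable if, for every $\epsilon>0$ and all large $n$, some code has $H(W_j)\ge n(R_j-\epsilon)$ for all $j$, error probability below $\epsilon$, and
$$I(W;Z_e^n,F^n)<\epsilon\quad\text{for every link }e .$$

Define
$$\alpha_e=\frac{1-\delta_{e\mathrm E}}{1-\delta_e\delta_{e\mathrm E}},\qquad \theta_e=\frac{1-\delta_e}{\delta_e(1-\delta_{e\mathrm E})}.\tag{1}$$
The eavesdropper hears a packet sent by ARQ with probability $\alpha_e$. Among packets sent only once, the head receives $\theta_e$ for each packet that the eavesdropper alone receives. One checks that $\alpha_e(1+\theta_e)=1/\delta_e$ and $\theta_e\ge1-\alpha_e$.

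Our LPs have two variables per link. The variable $a_e\in[0,1-\delta_e]$ is the rate received by the head, and $u_e\ge0$ is the rate received by the eavesdropper alone. Put
$$z_e=\alpha_e(a_e+u_e),\qquad \sigma(B)=a(\partial B)-\sum_{j:\,\mathsf D_j\in B}R_j .$$
Thus $z_e$ is the total rate overheard on $e$, and $\sigma(B)$ is the rate entering $B$ in excess of its messages. The first constraints apply to all $e$ and $B$:
$$\begin{aligned}
z_e&\le D_0, &&&&\text{(2a)}\\
\sigma(B)&\ge0, &&&&\text{(2b)}\\
\sigma(B)&\ge z_e &&\text{if the tail of $e$ is in $B$}, &&\text{(2c)}\\
\sigma(B)&\ge z_e-u_e &&\text{if }e\in\partial B. &&\text{(2d)}
\end{aligned}$$
By the max-flow min-cut theorem, (2b)–(2d) hold if and only if every link $e$ has an *$e$-flow*. This is a flow from $\mathsf S$, within the capacities $a$, that delivers $R_j$ to each $\mathsf D_j$ and $z_e$ to the tail of $e$, and uses at most $a_e+u_e-z_e$ on $e$. Hence (2) has an LP formulation of polynomial size.

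We also use the convex constraint
$$\sigma(B)\ge\sum_{e\in\partial B}\theta_e\,\bigl(z_e-\sigma(B)\bigr)^+ .\tag{3}$$
For nonempty $I\subseteq[1:m]$, consider the sets that contain $\{\mathsf D_j:j\in I\}$ and have the fewest entering links. Let $B_I$ be the largest of them. It is found by one max-flow computation. When all links are identical we drop the index $e$ from $\delta,\delta_{\mathrm E},\alpha,\theta$.

**Theorem 1.** *Let all links be identical and let $m=2$. The pair $(R_1,R_2)$ is securely achievable if and only if some $(a,u)$ satisfies (2), and satisfies (3) for the three sets $B_{\{1\}}$, $B_{\{2\}}$ and $B_{\{1,2\}}$.*

Let $\lambda_e=\alpha_e(1-\delta_e)$, the rate that leaks from $e$ when it is fully loaded with ARQ traffic. Call the network *graded* if $\lambda_e\le\lambda_f$ whenever the head of $e$ is the tail of $f$.

**Theorem 2.** *Let the network be graded and let $m=1$. The rate $R_1$ is securely achievable if and only if some $(a,u)$ satisfies (2) and*
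$$\theta_eu_e\le a_e\ \text{ for all }e,\qquad \sigma(B)\ge\sum_{e\in\partial B}\theta_eu_e\ \text{ for all }B.\tag{4}$$

Condition (4) asks for one more flow, which delivers the message rates within the capacities $a_e-\theta_eu_e$. So this LP also has polynomial size.

**Theorem 3.** *Let all links be identical, $m=1$ and $D_0=\infty$. Let $M$ be the size of a minimum cut from $\mathsf S$ to $\mathsf D_1$. Let $M'$ be the least $|\partial B|$ over sets $B$ that contain both $\mathsf D_1$ and the tail of a link of some minimum cut, with $M'=\infty$ if there is no such set. The secret message capacity is*
$$(1-\delta)\left[M-\alpha+(1-\alpha)\min\left\{\frac{\alpha}{M\theta+1-\alpha},\;M'-M\right\}\right].$$
*It equals $(1-\delta)(M-\alpha)$ if and only if the minimum cut, as a set of links, is not unique.*

## III. Secure Capacity Characterization

### A. Achievability

Our codes are built from *rounds*. In a round the source is given an input vector, and for each erasure pattern every packet is a linear form in that vector. A round is a sequence of steps, each occupying one link for a fixed time. The number of steps does not depend on $n$. Each link is used for at most $Nn$ slots, where $N$ is a large constant.

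Coding coefficients are drawn in advance and are public. Let $\mathcal V_j$ be the span of the forms received by $\mathsf D_j$, and let $\mathcal V_I=\sum_{j\in I}\mathcal V_j$. Let $\mathcal Z_e$ be the span of the forms overheard on $e$.

*Conventions.* Sizes and dimensions are measured in units of $Nn$ packets. Statements about sizes, durations and subspaces hold up to an error that is arbitrarily small for large $N$. They may fail on an event whose probability is exponentially small in $n$. In particular, a destination that is said to recover a vector may lack a negligible number of forms. The source sends these by ARQ along a path at the end of the round. This makes recovery exact, and changes the durations and the spaces $\mathcal Z_e$ negligibly.

A round has to transport data and to produce keys. We use the following properties.

* **(T)** The input is $(s_1,\dots,s_m,r)$, where $s_j$ has size $R_j$ and $r$ has size at most $D_0$. Each $\mathsf D_j$ recovers $s_j$.
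* **(T′)** Here $m=2$ and the input is $(s_0,s_1,s_2,p,r)$. For some $g$, the sizes are $g$, $R_1-g$, $R_2-g$, $g$ and at most $D_0$. Each $\mathsf D_j$ recovers $s_0$, $s_j$ and a vector $d_j$ of linear forms, where $d_1-d_2=p$.
* **(K)** For all $e$ and $I$, we have $\dim\mathcal V_I-\dim(\mathcal V_I\cap\mathcal Z_e)\ge R(I)$.

**Lemma 4.** *If a round satisfies (K) and one of (T) and (T′), then $(R_1,\dots,R_m)$ is securely achievable.*

Dimensions are computed with the next lemma. Both lemmas are proved in Appendix A.

**Lemma 5.** *In each of the following situations, the stated rank is attained up to $\epsilon n$ packets, for any fixed $\epsilon>0$, except with probability exponentially small in $n$.*

*(a) In an acyclic network with a bounded number of nodes, let each packet formed at a node be an independent uniform linear combination of the packets entering that node. Suppose that $\ell$ packet-disjoint paths lead from input packets to a set of formed packets. Then that set has rank at least $\ell$.*

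*(b) Let $\mathcal U$ and boundedly many $\mathcal L_j$ be subspaces, and draw $\ell_j$ independent uniform elements from each $\mathcal L_j$. Suppose that $\ell(I)\le\dim(\mathcal U+\sum_{j\in I}\mathcal L_j)-\dim\mathcal U$ for all nonempty $I$. Then the draws have full rank modulo $\mathcal U$. If all these inequalities have slack $\epsilon n$, there is no loss of rank.*

#### 1) The basic round

Take any network and any $m$, and let $(a,u)$ satisfy (2) and (4). The round has $N$ blocks. In block $b$ the source holds a vector $\xi_b$ of $n(\sum_jR_j+\max_ez_e)$ packets, and the links are served in topological order.

The tail of $e$ first sends $n(a_e-\theta_eu_e)$ packets by ARQ. It then sends $n\theta_eu_e/(1-\delta_e)$ packets once each, and we call these *one-shot* packets. The head keeps a fixed number of them, just below the expected number received.

Every packet is an independent uniform combination of the packets that its sender holds for block $b$. At the source these are the entries of $\xi_b$. At any other node they are the ARQ packets received in block $b$ and the one-shot packets kept in block $b-1$.

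Link $e$ is busy for a fraction $a_e/(1-\delta_e)\le1$ of the time, and its head receives $a_e$. The eavesdropper hears
$$\alpha_e(a_e-\theta_eu_e)+u_e/\delta_e=z_e,$$
of which the head misses $u_e$. So the head receives $a_e+u_e-z_e$ that the eavesdropper does not hear.

Any flow that respects these counts lifts to packet-disjoint paths in the network whose nodes are the pairs (node, block). To lift it, split it into paths, assign each path a type of packet on each of its links, and start a copy in every block. A one-shot packet delays a path by one block, so only a bounded number of the $N$ copies are lost. Lemma 5(a) therefore turns flows into lower bounds on dimensions.

*Property (K).* Take an $e$-flow, and discard the paths to destinations outside $I$. Let the flow through $e$ use packets that the eavesdropper misses. Extend the paths that end at the tail of $e$ by packets that she hears. This gives
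$$\dim(\mathcal V_I+\mathcal Z_e)\ge R(I)+z_e\ge R(I)+\dim\mathcal Z_e,$$
which is (K).

*Property (T).* The ARQ packets of block $b$ have the form $G_b\xi_b$ plus a function of earlier blocks. The matrix $G_b$ does not depend on the erasures. The source knows the second term from the feedback before it chooses $\xi_b$.

By (4) and Lemma 5(a), we can select $nR_j$ ARQ packets entering each $\mathsf D_j$ so that all their rows in $G_b$ are independent. The source chooses $\xi_b$ so that these packets equal the next entries of $s_j$. It fills the remaining coordinates from $r$, which has size $\max_ez_e\le D_0$. For every erasure pattern, the map from the input to $(\xi_1,\dots,\xi_N)$ is a linear bijection, so the dimensions found above are unchanged.

By Lemma 4, constraints (2) and (4) imply secure achievability in every network.

#### 2) When the basic round suffices

For identical links we now divide all rates, including $D_0$, by $1-\delta$. Each link then has capacity $1$. The next lemma is proved in Appendix B.

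**Lemma 6.** *(a) Let the network be graded and $m=1$. If (2) and (3) can be satisfied for all $B$, then (2) and (4) can be satisfied at the same rate.*

*(b) Suppose that the conditions of Theorem 1 hold. Then either (2) and (4) can be satisfied at the same rates, or (2) has a nested solution at these rates. This means that, after possibly swapping the sessions, there are sets $C_1\subset C_2$ with $\mathsf D_1\in C_1$ and $\mathsf D_2\in C_2\setminus C_1$ for which the following hold, where $\kappa_j=\sigma(C_j)$ and $t=\kappa_2-\kappa_1$.*

* *(N1) We have $\kappa_1<\kappa_2<\alpha$, and $\sigma(B)\ge\kappa_j$ whenever $\mathsf D_j\in B$.*
* *(N2) The set $\partial C_2$ is the disjoint union of $A_1=\partial C_1$ and a nonempty set $A_2$. On $A_j$ we have $a_e=1$ and $u_e=u_j:=(\alpha-\kappa_j)/(1-\alpha)$. Elsewhere $u_e=0$.*
* *(N3) If the tail of $e$ is in $C_1$, then $a_e=\kappa_1/\alpha$. If it is in $C_2$, then $a_e\le\kappa_2/\alpha$.*
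* *(N4) With $h_j=|A_j|$, we have $h_1\theta u_1\le\kappa_1$ and $h_1\theta(u_1-t)+h_2\theta u_2\le\kappa_2$.*

#### 3) The nested round

Fix a nested solution. We construct a round that satisfies (T′) and (K). Put
$$h=h_1+h_2,\qquad u_*=u_1-t,\qquad g=h_1\theta t .$$
By (N2), we have $z_e=\kappa_j+u_j$ on $A_j$, together with $R_1=h_1-\kappa_1$ and $R_1+R_2=h-\kappa_2$.

Since $t<\alpha-\kappa_1=(1-\alpha)u_1$, (N4) gives $g<1-\alpha$. Hence $g<\min(R_1,R_2)$ and $1-\theta t>\alpha$. Also $u_*\ge u_2$, because $u_1-u_2=t/(1-\alpha)$. So the largest $z_e$ is $\kappa_2+u_*$, and we let the source vectors have total size
$$R_1+R_2+\max_ez_e=h+u_* .\tag{5}$$

By (N1), two flows exist within the capacities $a$.

* A flow $\psi$ delivers $R_1+\kappa_1=h_1$ to $\mathsf D_1$. It saturates $A_1$, and none of its paths leaves $C_1$.
* A flow $\chi$ delivers $R_1$ to $\mathsf D_1$ and $R_2+\kappa_2$ to $\mathsf D_2$. It has value $h$, so it saturates $A_1\cup A_2$, and none of its paths leaves $C_2$.

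Let $\varphi$ be the part of $\chi$ that ends at $\mathsf D_2$. The paths to $\mathsf D_1$ all use $A_1$. Thus $\varphi$ carries $\kappa_1$ through $A_1$ and $h_2$ through $A_2$.

**First phase.** Run the $N$ blocks of the basic round with the following changes.

* On $A_1$, replace $(a_e,u_e)$ by $(1-\theta t,u_*)$.
* On links inside $C_1$, multiply $a_e$ by $1-\theta t$.
* On links leaving $C_1$, replace $a_e$ by $\varphi_e$.

In each block, the tail of each $e\in A_1$ also forms further random combinations at rate $\theta t$, and does not send them. We call these *virtual* packets.

Let $\mathcal Y_j$ be the span of the packets received over $A_j$, and let $\mathcal P$ be the span of the virtual packets. Let $\mathcal G\subseteq\mathcal Y_1$ be the span of the packets that leave $C_1$, so that $\dim\mathcal G\le\kappa_1$. Put
$$\mathcal V_0=\mathcal Y_1+\mathcal Y_2+\mathcal P .$$
Stopping $\chi$ at $\partial C_2$ shows that $\dim\mathcal V_0=h$.

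The flows $(1-\theta t)\psi$ and $\varphi$ each respect the changed capacities. For $\varphi$ this follows from (N3) and $1-\theta t>\alpha$. Therefore $\mathsf D_1$ recovers all of $\mathcal Y_1$, and $\dim\mathcal V_2\ge h_2+\kappa_1$. Every packet formed or received in $C_2\setminus C_1$ lies in $\mathcal Y_2+\mathcal G$, so
$$\mathcal V_2=\mathcal Y_2\oplus\mathcal G,\qquad\dim\mathcal G=\kappa_1,\qquad \dim\mathcal V_2=R_2+\kappa_2 .\tag{6}$$

**Second phase.** For $e\in A_1$, let $\mathcal H_e$ be the span of all forms held by the tail of $e$. Put $\mathcal L_e=\mathcal H_e\cap\mathcal V_0$. The tail can compute this space from the coefficients and the feedback.

The tail sends independent uniform elements of $\mathcal L_e$, once each, so that the head receives $\theta t$. These are routed to $\mathsf D_1$ by ARQ, along the part of $\theta t\psi$ inside $C_1$. Over the two phases, no link $e$ delivers more than the original $a_e$.

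Let $\mathcal Q$ be the span of the packets received in this phase, so that $\mathcal V_1=\mathcal Y_1+\mathcal Q$. The space $\mathcal L_e$ contains the $\theta t$ virtual packets of $e$. By Lemma 5(b), replacing them by $\theta t$ uniform elements of $\mathcal L_e$ does not lower the rank modulo any fixed subspace. Doing this for one link at a time gives
$$\dim(\mathcal U+\mathcal Q)\ge\dim(\mathcal U+\mathcal P)\tag{7}$$
for any given subspace $\mathcal U$ determined by the first phase. Taking $\mathcal U=\mathcal Y_1+\mathcal Y_2$ and using $\mathcal Q\subseteq\mathcal V_0$, we obtain
$$\mathcal V_1\oplus\mathcal Y_2=\mathcal V_1+\mathcal V_2=\mathcal V_0,\qquad\dim\mathcal V_1=h_1,\qquad\mathcal V_1\cap\mathcal V_2=\mathcal G .\tag{8}$$

**Property (T′).** Before it reaches $\partial C_2$, the flow $\chi$ uses only links with $u_e=0$. As in the basic round, the source can therefore prescribe any fixed independent combinations of the virtual packets and the ARQ packets of $A_1\cup A_2$.

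The packets that leave $C_1$ are combinations of the packets kept on $A_1$, with coefficients that do not depend on the erasures. These combinations have rank $\kappa_1$. The one-shot packets kept on $A_1$ in the first phase have total size $h_1\theta u_*$. After eliminating them, we are left with a fixed space $\Phi$ of combinations of the ARQ packets of $A_1$, which we may take to have
$$\dim\Phi=\kappa_1-h_1\theta u_*\ge g .$$
The inequality follows from (N4). Both destinations can compute $\Phi$. The source prescribes the following.

* The vector $p$ is carried by the virtual packets, which have size $g$.
* The vector $s_0$ is carried by $g$ dimensions of $\Phi$.
* The vector $s_1$ is carried by a complement of $\Phi$ in the ARQ packets of $A_1$. This has size $h_1(1-\theta u_1)-\dim\Phi=R_1-g$.
* The vector $s_2$ is carried by the rest of $\Phi$ and the ARQ packets of $A_2$. By (N4), these have size $\dim\Phi-g+h_2(1-\theta u_2)\ge R_2-g$.

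The remaining coordinates form $r$, which has size $\max_ez_e\le D_0$ by (5). Each $\mathsf D_j$ recovers $s_0$ and $s_j$. By (8), $\mathcal P\subseteq\mathcal V_1+\mathcal V_2$, so $p=d_1-d_2$ with $d_j$ computable at $\mathsf D_j$.

**Property (K).** By (6) and (8), it suffices to prove that every link satisfies
$$\dim(\mathcal Z_e\cap\mathcal V_0)\le\kappa_2,\qquad\dim(\mathcal Z_e\cap\mathcal V_1)\le\kappa_1 .\tag{9}$$

We will use an $e$-flow *stopped at $C_j$*. To form it, discard the paths to destinations outside $C_j$, and cut each remaining path after the link on which it first enters $C_j$, if there is one. The stopped paths use only unchanged links, except possibly for a last link in $A_1$. On that link the virtual packets restore the capacity to $1$.

*Case 1: the tail of $e$ is in $C_1$.* By (N3), $\dim\mathcal Z_e\le\kappa_1$.

*Case 2: the tail of $e$ is in $C_2\setminus C_1$.* By (N3), $\dim\mathcal Z_e\le\kappa_2$. Also $\mathcal Z_e\subseteq\mathcal V_2$, so $\mathcal Z_e\cap\mathcal V_1\subseteq\mathcal G$.

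*Case 3: both ends of $e$ are outside $C_2$.* Argue as in the basic round, with the $e$-flow stopped at $C_2$ and then at $C_1$. This gives
$$\dim(\mathcal V_0+\mathcal Z_e)\ge R_1+R_2+z_e,\qquad\dim(\mathcal Y_1+\mathcal P+\mathcal Z_e)\ge R_1+z_e .$$
By (7), the second bound also holds for $\mathcal V_1+\mathcal Z_e$. Since $\dim\mathcal Z_e\le z_e$, (9) follows.

*Case 4: $e\in A_1\cup A_2$.* Let $x$ be the tail of $e$. The first-phase packets heard only by the eavesdropper have size $z_e-\kappa_2$, which equals $u_*$ on $A_1$ and $u_2$ on $A_2$.

By (N1), every $B\supseteq C_2$ has $a(\partial B)\ge h$. If also $x\in B$, then (2c) gives $a(\partial B)\ge h+z_e-\kappa_2$. These are the cut conditions for a flow outside $C_2$ that saturates $\partial C_2$ and delivers a further $z_e-\kappa_2$ to $x$. So those packets are independent modulo $\mathcal V_0$. The other overheard packets lie in $\mathcal V_0$ and have size $\kappa_2$. They therefore span $\mathcal Z_e\cap\mathcal V_0$, which proves the first bound in (9).

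If $e\in A_2$, these other packets lie in $\mathcal Y_2$, and $\mathcal Y_2\cap\mathcal V_1=0$ by (8).

If $e\in A_1$, they consist of packets of size $\kappa_1$ in $\mathcal V_1$ and of draws of size $t$ from $\mathcal L_e$ that the head missed. The $e$-flow stopped at $C_1$, together with (7), gives
$$\dim(\mathcal V_1+\mathcal H_e)\ge R_1+z_e=h_1+u_*+t .$$
For $x=\mathsf S$ this is immediate from (5). By (5), $\mathcal V_0$ has codimension $u_*$ in the space of all forms. So $\mathcal L_e$ has codimension at most $u_*$ in $\mathcal H_e$, and $\dim(\mathcal V_1+\mathcal L_e)\ge h_1+t$. By Lemma 5(b), the missed draws are independent modulo $\mathcal V_1$. This proves the second bound in (9).

The two rounds, with Lemmas 4 and 6(b), establish achievability in Theorems 1 and 2.

### B. Converse

We show that secure achievability implies (2) and (3) for all $B$, in every network and for every $m$. Let $\Omega$ be the collection of all erasure indicators, including those of the potential eavesdroppers. Write $\bar H(\cdot\mid\cdot)=H(\cdot\mid\cdot,\Omega)/n$, and omit the superscript $n$.

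**Step 1.** We use two consequences of the fact that a sender cannot predict erasures. They are proved in Appendix C.

**Lemma 7.** *Every code satisfies, for all $e$ and $B$,*
$$\bar H(Z_e)\ge\alpha_e\bar H(Y_e,Z_e),\tag{10}$$
$$\bar H(Y_{\partial B}\mid W)\ge\sum_{f\in\partial B}\theta_f\,\bar H(Z_f\mid Y_{\partial B},W).\tag{11}$$

**Step 2.** Take a sequence of codes with $\epsilon\to0$ and $n\to\infty$. Set
$$a_e=\bar H(Y_e),\qquad u_e=\bar H(Z_e\mid Y_e).$$
Then $a_e\le1-\delta_e$ and $u_e\le1$, so we may pass to a convergent subsequence. We omit terms that vanish in the limit.

The eavesdroppers' indicators on other links are independent of $(W,Z_e,F)$. Hence $I(W;Z_e\mid\Omega)<\epsilon$, and (10) gives
$$z_e\le\bar H(Z_e\mid W).\tag{12}$$

**Step 3.** Given $W$ and $\Omega$, every packet is a function of $\Theta$. So (12) implies (2a).

Given $\Omega$, everything sent or received by the nodes of $B$ is a function of $Y_{\partial B}$. Fano's inequality therefore gives
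$$\bar H(Y_{\partial B}\mid W)\le\sigma(B),\tag{13}$$
which implies (2b). By (12), (13) and the chain rule,
$$z_e\le\sigma(B)+\bar H(Z_e\mid Y_{\partial B},W).\tag{14}$$
If the tail of $e$ is in $B$, the last term is zero, which gives (2c). If $e\in\partial B$, it is at most $u_e$, which gives (2d). Finally, (14) shows that this term is at least $(z_e-\sigma(B))^+$. Substituting in (11) and using (13) gives (3).

This completes the proof of Theorem 1. With Lemma 6(a), it also completes the proof of Theorem 2. Theorem 3 is derived in Appendix D.

### C. Numerical Evaluations

Let $\delta=\delta_{\mathrm E}=1/2$ and $D_0=\infty$, so that $\alpha=2/3$ and $\theta=2$. Consider the network with links $\mathsf S\to\mathsf D_1$, $\mathsf S\to\mathsf D_2$ and $\mathsf D_1\to\mathsf D_2$. Without secrecy, routing is optimal here. With secrecy, the largest $R_1$ is $3/14$ packets per slot. At this value of $R_1$, the largest $R_2$ is as follows.

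| Scheme | $R_2$ (packets per slot) |
|---|---|
| Separate point-to-point codes on the two direct links | $3/14\approx0.214$ |
| Basic round, constraints (2) and (4) | $45/98\approx0.459$ |
| Capacity, Theorem 1 | $59/126\approx0.468$ |

In units of $1-\delta$, the optimum is the nested solution with $a=(1,1,6/7)$, $u=(2/7,2/21,0)$, $\kappa_1=4/7$ and $\kappa_2=40/63$. So the basic round already falls short on three nodes.

For one session with the same parameters, Theorem 3 gives $9/13$ for two parallel links and $2/3$ for two disjoint two-hop paths. The size of the minimum cut alone does not determine the capacity.

## IV. Conclusions

With identical erasure links, relays without randomness and one tapped link, an LP of polynomial size gives the secret message capacity region of two sessions from a common source, on every acyclic network. An optimal scheme uses ARQ everywhere outside at most two minimum cuts. When these cuts are nested, it uses one-shot packets for keys and for data at the same time.

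The outer bound (2)–(3) and the inner bound given by (2) and (4) hold for any number of sessions and for arbitrary links. We have not determined the capacity for three or more sessions, or for unequal links beyond Theorem 2.

## Appendix A. Proofs of Lemmas 4 and 5

**Proof of Lemma 5.** (a) Keep only the last packets of the $\ell$ paths, and call them marked. Let the receivers of marked packets treat them as zero. This changes each marked packet by a combination of earlier marked packets, so the rank is unchanged.

For a set $B$ of nodes, let $d(B)$ be the number of marked packets formed in $B$. The paths show that at least $d(B)$ unmarked packets enter $B$, counting input packets.

Fix a nonzero combination of marked packets, and expand it node by node in reverse topological order. Let $B$ be the set of nodes at which some formed packet gets a nonzero coefficient. At each such node, the coefficients passed to the entering packets are uniform and independent of those exposed before. If the combination vanishes, then every packet entering $B$ has coefficient zero.

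For a given $B$, this has probability at most $|\mathbb F|^{-d(B)}$, and at most $|\mathbb F|^{d(B)}$ combinations are compatible with $B$. The expected number of vanishing nonzero combinations is thus at most the number of sets $B$. A rank loss of $k$ produces $|\mathbb F|^k-1$ of them, so Markov's inequality gives the claim.

(b) A combination that involves exactly the groups in $I$ is uniform on $\sum_{j\in I}\mathcal L_j$. It lies in $\mathcal U$ with probability at most $|\mathbb F|^{-\ell(I)}$, and there are at most $|\mathbb F|^{\ell(I)}$ such combinations. We conclude as in (a). With slack $\epsilon n$, the expected number of nonzero combinations in $\mathcal U$ is itself exponentially small. ∎

**Proof of Lemma 4.** At the end of a round, $\mathsf D_j$ takes as its key $k_j$ slightly fewer than $R_j$ uniform elements of $\mathcal V_j$. Sessions of rate zero are ignored. The source can compute the keys too. By (K) and Lemma 5(b), the key forms are linearly independent modulo each $\mathcal Z_e$. So if the input of the round is uniform, the keys are jointly uniform and independent of what is overheard on any one link.

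Run $T+2$ rounds. Split $W_j$ into parts $W_j^\tau$ for $\tau\in[1:T]$. After round $\tau$, the source forms the ciphertext $c_j^\tau=W_j^\tau+k_j^\tau$.

Under (T), it sets $s_j^{\tau+1}=c_j^\tau$. Under (T′), it splits $c_j^\tau=(\hat c_j^\tau,\tilde c_j^\tau)$, with $\tilde c_j^\tau$ of size $g$, and sets
$$s_j^{\tau+1}=\hat c_j^\tau,\qquad p^{\tau+1}=\tilde c_1^\tau-\tilde c_2^\tau,\qquad s_0^{\tau+2}=\tilde c_1^\tau-d_1^{\tau+1}.$$
Then $\tilde c_j^\tau=s_0^{\tau+2}+d_j^{\tau+1}$ for both $j=1$ and $j=2$. In either case, $\mathsf D_j$ decodes $W_j$. The vectors $r$ are filled from $\Theta$, and so are the input positions left unused at the beginning and the end.

Fix coefficients and erasure patterns outside the exceptional events. The map from the messages and the source randomness to the inputs of all rounds is linear. It is injective, because the messages can be decoded and the randomness appears unchanged. The two spaces have equal dimension, so the inputs of the rounds are independent and uniform.

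The inputs of the rounds after $\tau$ determine $c^\tau$ and all later message parts. Given those inputs and everything overheard on $e$, the key $k^\tau$ is uniform. Hence so is $W^\tau=c^\tau-k^\tau$. The chain rule, applied from $\tau=T$ downward, shows that $W$ is independent of the eavesdropper's view.

The exceptional events depend only on the coefficients and the erasures. Fix coefficients for which their probability is exponentially small. The leakage is at most this probability times $H(W)$, so it tends to zero.

It remains to keep the links busy. Run many independent copies of the scheme, with copy $k$ performing its $l$-th step in period $k+l$. In each period, a link needs at most the total time that one copy spends on it. As the number of copies, $T$ and $N$ grow, the overheads in time and randomness vanish. ∎

## Appendix B. Proof of Lemma 6

We use the standard identity
$$\sigma(B)+\sigma(C)=\sigma(B\cup C)+\sigma(B\cap C)+a(E_{B,C}),\tag{15}$$
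where $E_{B,C}$ is the set of links between $B\setminus C$ and $C\setminus B$, in either direction. It implies that $\sigma$ has a largest minimizer among the supersets of any given set. The *level* of a node is $\kappa(v)=\min_{B\ni v}\sigma(B)$, with $\kappa(\mathsf S)=\infty$.

**A normal form.** Let $(a^0,u^0)$ satisfy (2), and satisfy (3) on some family of sets. Consider the vectors $a\ge a^0$ such that
$$\alpha_ea_e\le\min\{\lambda_e,D_0,\kappa(x)\}\quad\text{for every }e=(x,y),$$
with the levels computed from $a$. This set is compact and contains $a^0$. Choose a member with the largest sum. Levels are nondecreasing in $a$, so every inequality is tight:
$$\alpha_ea_e=\min\{\lambda_e,D_0,\kappa(x)\}.\tag{16}$$

Define $u_e=(\alpha_ea_e-\kappa(y))^+/(1-\alpha_e)$, and call $e$ *active* if $u_e>0$. Then $z_e-u_e\le\kappa(y)$, with equality on active links. So (2d) holds, and (2b) holds because $\sigma$ has not decreased.

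An inactive link has $z_e\le\min\{D_0,\kappa(x),\kappa(y)\}$. It satisfies (2a) and (2c), and it contributes nothing to (3).

An active link has $\kappa(y)<\alpha_ea_e\le\kappa(x)$, so it enters a set $B$ with $\sigma(B)=\kappa(y)$. Constraint (2d) for the old solution at $B$ gives
$$a_e^0-(1-\alpha_e)(a_e^0+u_e^0)\le\kappa(y)-(a_e-a_e^0).$$
Since $(1-\alpha_e)(a_e+u_e)=a_e-\kappa(y)$, this says that $z_e\le z_e^0$. So (2a), (2c) and the imposed constraints (3) still hold.

For an active link we also get $\alpha_ea_e<z_e\le\min\{D_0,\kappa(x)\}$. With (16), this yields
$$a_e=1-\delta_e,\qquad \kappa(y)<\lambda_e<z_e=\kappa(y)+u_e\le\min\{D_0,\kappa(x)\}.\tag{17}$$
In particular, a link with $\kappa(x)\le\min\{\lambda_e,D_0\}$ is inactive. So for every link $e=(x,y)$,
$$\kappa(x)\le\min\{\lambda_e,D_0\}\quad\Longrightarrow\quad\alpha_ea_e=\kappa(x)\le\kappa(y).\tag{18}$$

**Locating the active links.** Assume that the network is graded. Let $\kappa_j=\kappa(\mathsf D_j)$, and let $C_j$ be the largest minimizer of $\sigma$ containing $\mathsf D_j$. Let $A_j$ be the set of active links that enter $C_j$ and whose head has level $\kappa_j$. We claim that every active link $e=(x,y)$ lies in some $A_j$.

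Take $B\ni y$ with $\sigma(B)=\kappa(y)$. Let $B'$ be the set of nodes reachable from $y$ inside $B$. By (17), (18) and the grading, every node of $B'$ has level exactly $\kappa(y)$. No link goes from $B'$ to $B\setminus B'$. If $B'$ contained no destination, we would have
$$\sigma(B)\ge\sigma(B\setminus B')+a_e>\kappa(y),$$
a contradiction. So $B'$ contains some $\mathsf D_j$. Then $\kappa_j=\kappa(y)$ and $y\in B\subseteq C_j$. Also $x\notin C_j$, because $\kappa(x)>\kappa_j$. This proves the claim.

If $A_j$ is nonempty and (3) holds at $C_j$, then (17) gives
$$\sum_{e\in A_j}\theta_eu_e\le\kappa_j .\tag{19}$$
In that case $\theta_eu_e\le a_e$ on $A_j$. Moreover, (4) holds for every $B$ whose entering active links all lie in $A_j$, because a set entered by a link of $A_j$ has $\sigma(B)\ge\kappa_j$. This proves part (a).

**Identical links and two sessions.** Normalize the capacities to $1$, so that $\lambda_e=\alpha$. If no link is active, (4) holds. Otherwise $D_0>\alpha$ by (17).

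Call a node *low* if its level is below $\alpha$. Links leaving low nodes obey (18). All other links have $a_e=1$, by (16).

Let $C$ be the largest minimizer of $\sigma$ among the supersets of some set. We claim that no link $e=(x,y)$ enters $C$ from a low node. Suppose that one does, and take $B\ni x$ with $\sigma(B)=\kappa(x)$. If $y\in B$, then $\sigma(B\cap C)\ge\kappa(y)\ge\kappa(x)$. If $y\notin B$, then $e\in E_{B,C}$ and $a_e\ge\kappa(x)$. In both cases (15) gives $\sigma(B\cup C)\le\sigma(C)$, which contradicts the maximality of $C$. In particular,
$$a(\partial C)=|\partial C| .\tag{20}$$

Let $I=\{k:\mathsf D_k\in C_j\}$. Every $B$ containing these destinations satisfies
$$|\partial B|-R(I)\ge\sigma(B)\ge\kappa_j=|\partial C_j|-R(I),$$
and equality forces $B\subseteq C_j$. Thus $C_j=B_I$. So (3) holds at $C_j$, and (19) applies.

If one set $A_j$ contains all the active links, then (4) holds as in part (a). Assume otherwise, and order the sessions so that $\kappa_1\le\kappa_2<\alpha$.

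All nodes of $C_j$ are low. Every link of $\partial C_j$ has $a_e=1$ and a low head, so it is active. Its head therefore has level $\kappa_1$ or $\kappa_2$. Every node of $C_j$ is reachable inside $C_j$ from such a head, so by (18) it has level at least $\kappa_1$. Hence all of $C_1$ has level $\kappa_1$, and $A_1=\partial C_1$.

*Suppose that $C_1\cap C_2=\emptyset$.* We verify (4). Only sets $B$ entered by links of both $A_1$ and $A_2$ remain to be checked. Such a set has $\sigma(B\cap C_j)\ge\kappa_j$ for both $j$. Two applications of (15) give
$$\sigma(B)\ge\sigma(B\cup C_1\cup C_2)\ge\sigma(C),$$
where $C$ is the largest minimizer among the supersets of $C_1\cup C_2$. By (20),
$$\sigma(C)-\kappa_1-\kappa_2=|\partial C|-|\partial C_1|-|\partial C_2|$$
is an integer. It exceeds $-1$, since $\sigma(C)\ge\kappa_2$ and $\kappa_1<1$. So $\sigma(B)\ge\kappa_1+\kappa_2$, and (19) gives (4).

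*Suppose that $C_1\cap C_2\ne\emptyset$.* Then $\sigma(C_1\cap C_2)\ge\kappa_1$, and (15) gives $\sigma(C_1\cup C_2)\le\kappa_2$. So $C_1\subseteq C_2$. If $\kappa_1=\kappa_2$, then $C_1=C_2$ and $A_1=A_2$, which we have excluded. Thus $\kappa_1<\kappa_2$ and $\mathsf D_2\notin C_1$, and (N1) holds.

The tails of $A_1$ are not low, so they lie outside $C_2$. Hence $\partial C_2$ is exactly the set of active links, which gives (N2). Property (N3) follows from (18). Property (N4) is (3) at $C_1$ and at $C_2$, with $z_e=\kappa_j+u_j$ on $A_j$. ∎

## Appendix C. Proof of Lemma 7

The two erasure indicators of link $e$ at time $i$ are independent of the collection formed by $W$, all inputs up to time $i$, and all other indicators. By the chain rule,
$$\begin{aligned}
H(Z_e^n\mid\Omega)&=(1-\delta_{e\mathrm E})\sum_iH(X_{ei}\mid Z_e^{i-1},\Omega),\\
H(Y_e^n,Z_e^n\mid\Omega)&=(1-\delta_e\delta_{e\mathrm E})\sum_iH(X_{ei}\mid Y_e^{i-1},Z_e^{i-1},\Omega).
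\end{aligned}$$
Each term of the first sum is at least the corresponding term of the second. This gives (10).

For (11), order the outputs $Y_{fi}$ with $f\in\partial B$, first by time and then by link. Let $P_{fi}$ be the outputs that precede $Y_{fi}$, and let $\eta_f=\sum_iH(X_{fi}\mid P_{fi},W,\Omega)$. Then
$$H(Y^n_{\partial B}\mid W,\Omega)=\sum_{f\in\partial B}(1-\delta_f)\eta_f ,$$
whereas
$$H(Z_f^n\mid Y^n_{\partial B},W,\Omega)\le\sum_iH(Z_{fi}\mid Y_{fi},P_{fi},W,\Omega)=\delta_f(1-\delta_{f\mathrm E})\eta_f .$$
Multiplying the last bound by $\theta_f$ and summing over $f$ gives (11). ∎

## Appendix D. Proof of Theorem 3

Normalize the capacities to $1$. Write $R_1=M-\Delta$ and $w=(\alpha-\Delta)/(1-\alpha)$. The formula says that the capacity corresponds to the largest $w$ with
$$M\theta w\le\Delta,\qquad w\le M'-M .\tag{21}$$

Let $C=B_{\{1\}}$. Every set $B\ni\mathsf D_1$ with $|\partial B|=M$ lies in $C$. For such a set, $\partial B\ne\partial C$ exactly when some link of $\partial B$ has its tail in $C$. So $M'=M$ exactly when the minimum cut is not unique.

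**Upper bound.** Let $\partial B$ be a minimum cut and let $e\in\partial B$. By (2d),
$$a_e-\frac{1-\alpha}{\alpha}z_e=z_e-u_e\le\sigma(B)\le\Delta-(1-a_e).$$
Hence $z_e\ge\Delta+w$. Since $\sigma(B)\le\Delta$, constraint (3) gives $M\theta w\le\Delta$. If $M'$ is finite, apply (2c) to a link and a set that attain it. This gives $\Delta+w\le M'-R_1$, which is the second inequality of (21).

**Lower bound.** Take the largest $w$ in (21). If $M'=M$, then $\Delta=\alpha$, and $a_e=1$, $u_e=0$ satisfies (2) and (4).

Otherwise $\partial C$ is the only minimum cut. Set $a_e=1$ if the tail of $e$ is outside $C$. Set $a_e=\Delta/\alpha$ on links inside $C$, and $a_e=0$ on links leaving $C$. Set $u_e=w$ on $\partial C$ and $u_e=0$ elsewhere. Then $z_e=\Delta+w$ on $\partial C$. Also $z_e\le\Delta$ if the tail of $e$ is in $C$, and $z_e=\alpha$ on the remaining links.

From (21) and $\theta\ge1-\alpha$ we get $\Delta/\alpha\ge M/(M+1)$. Let $B\subseteq C$ be nonempty. If $\mathsf D_1\notin B$, then at least one link enters $B$, so $\sigma(B)\ge\Delta/\alpha$. If $\mathsf D_1\in B$, then $\partial B=\partial C$ or $|\partial B|\ge M+1$, so $a(\partial B)\ge M$. In both cases $\sigma(B)\ge\Delta$.

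Now let $B\not\subseteq C$. By the maximality of $C$, we have $\sigma(B\cup C)\ge1+\Delta$. If $B$ contains a tail of $\partial C$, we also have $\sigma(B\cup C)\ge M'-R_1\ge\Delta+w$. By (15),
$$\sigma(B)=\sigma(B\cup C)+\sigma(B\cap C)+a(E_{B,C})-\Delta .$$
So $\sigma(B)\ge1$. If $B$ contains a tail of $\partial C$, then either $\sigma(B\cap C)\ge\Delta$ or $a(E_{B,C})\ge1$, and hence $\sigma(B)\ge\Delta+w$.

These bounds give (2). Together with $M\theta w\le\Delta$, they give (4). ∎
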